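\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\mathrm{Loss}}

\title{Nearly Horizon-Free Optimal Stopping with\\ Random Projections and Tensor Eligibility Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In policy evaluation, eligibility traces remove the horizon from the factor that multiplies the approximation error of the features. We ask whether this is possible in control, and study optimal stopping over $T$ dates. Ordinary traces have the opposite effect. With parameter $\lambda$ they amplify errors by $(1-\lambda^2/4)^{-1/2}$ per date in the worst case. For every fixed $\lambda>0$, including the Longstaff--Schwartz algorithm, exponentially many paths can be necessary even when the basis contains the exact solution. Our main result is that a different kind of trace succeeds. For every $\alpha>0$ we give a polynomial-time algorithm, based on random projections and tensor-valued traces, whose stopping rule loses $O(T^{\alpha})$ times the best uniform approximation error, plus any prescribed tolerance. To our knowledge, the best previous factor for an efficiently computed rule was of order $T$. For mean-square approximation error, we show that the optimal factor is of order $\sqrt T$ and attain it at the cost of TD(0).
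\end{abstract}

\section{Introduction}

Linear value function approximation is useful only if good features lead to good solutions. The usual measure is the \emph{approximation factor}: the error of the learned solution divided by the smallest error that the features allow. For policy evaluation with discount $\gamma$, the factor of TD($\lambda$) and LSTD($\lambda$) is at most $(1-\lambda\gamma)/(1-\gamma)$ \cite{tvr97,tagorti}. Long traces therefore remove the horizon. Li, Xia and Zhang \cite{li} used this to improve LSTD with random projections \cite{ghav}, where the error of the projection is multiplied by the same factor.

Values are estimated in order to make decisions, so one wants the same guarantee for control, assuming only that the features approximate the \emph{optimal} value function. Optimal stopping is the basic test case. Decisions do not change the dynamics, so no distribution shift is involved, and the only new difficulty is the maximum in the Bellman equation. It is also a major application of least-squares methods, through the pricing of American options.

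The two standard algorithms for this problem are the two ends of the trace family. The method of Tsitsiklis and Van Roy \cite{tvr99,tvr01} has $\lambda=0$. With horizon $T$ (or $1/(1-\gamma)$), its factor is $O(\sqrt T)$ for the values and $O(T)$ for the loss of the stopping rule \cite{vanroy}. The method of Longstaff and Schwartz \cite{ls} has $\lambda=1$. It is consistent \cite{clp} and is generally found to accumulate less error \cite{stentoft}, but its finite sample bounds have constants exponential in $T$ \cite{egloff,zanger}. The lower bounds of \cite{gy} concern the number of basis functions, and we know of none in terms of $T$.

Other methods pay in different ways. Pathwise optimization \cite{dfm} bounds the value from above with factor $O(\sqrt T)$, using one-step conditional expectations. Direct search over stopping rules \cite{belomestny} is nonconvex and intractable in general \cite{vanroy}. The expansion of \cite{cg} uses no features, but needs nested simulation of depth increasing with the accuracy. Recent results for general decision processes \cite{tkachuk,zheng} require the values of all policies to be linear.

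This paper shows that an arbitrarily small power of the horizon can be reached in polynomial time, from sample paths alone. The contribution has two parts.

\emph{Algorithm}: We introduce \emph{Tensor-trace TD with Random Projections} (TTD-RP). Its trace is a polynomial in the projected features at several time scales. It sets its predictions by defensive forecasting, a technique of Vovk, Takemura and Shafer \cite{vovk}. Tensor powers of features were used in planning, for a different purpose, in \cite{weisz}. The new ingredients are the trace polynomial and the pathwise inequality that it satisfies.

\emph{Theoretical Analysis}: We prove the following.
\begin{enumerate}[1)]
\item For every $\alpha>0$, TTD-RP has approximation factor $O(T^\alpha)$ for both the values and the stopping rule. The approximation error is measured in $L^p$, for a $p$ depending only on $\alpha$. The sample size is polynomial and independent of the number of features, and the running time is polynomial and linear in that number (Theorem~\ref{thm:main}).
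\item No ordinary trace achieves this. The worst-case error of the least-squares method grows by exactly $(1-\lambda^2/4)^{-1/2}$ per date (Theorem~\ref{thm:rate}). It can need $\exp(\Omega(\lambda^2T))$ paths when the approximation error is zero (Theorem~\ref{thm:ls}). So exponential dependence on $T$ cannot be removed from the bounds for Longstaff--Schwartz.
\item With error measured in $L^p$, every algorithm has factor $\Omega(T^{1/p})$. For $p=2$, a small change to TD(0) attains this bound (Theorem~\ref{thm:l2}).
\end{enumerate}
The degree of the polynomials in 1) grows quickly as $\alpha$ decreases. That result establishes tractability, and we do not propose it for direct use in practice.

\section{Background}

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $a_+=\max(a,0)$. A function of the state at date $t$ is evaluated at $X_t$ when no argument is shown.

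\subsection{Value Functions}

Let $X_0,\dots,X_T$ be a Markov chain, not necessarily homogeneous. Its law is unknown, and the learner receives independent sample paths. A stopping problem has known payoffs $g_t(x)\in[0,1]$. The continuation values $Q_t$ and optimal values $V_t$ satisfy
\begin{equation}\label{eq:bellman}
Q_T=0,\qquad V_t=G_t(X_t,Q_t),\qquad Q_t=\E[V_{t+1}\mid X_t]\quad(t<T),
\end{equation}
with $G_t(x,c)=\max\{g_t(x),c\}$. A stopping time $\tau\le T$ has $\loss(\tau)=\E V_0-\E g_\tau$. Our guarantee for the values needs only the following property.

\begin{assumption}\label{as:G}
Each $G_t(x,\cdot)$ is a known $1$-Lipschitz map from $[0,1]$ to $[0,1]$.
\end{assumption}

This also covers policy evaluation, two-player stopping games, and control problems in which actions affect only the reward and the probability of termination.

The features are $\phi_t(x)\in\R^D$, with $\|\phi_t(x)\|\le1$. The approximation error of $\theta\in\R^D$ is
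\[
\eps_p(\theta)=\max_{t<T}\|\phi_t^\top\theta-Q_t\|_p ,
\]
which is at most its uniform error. Separate parameters for different dates are obtained by giving each date its own coordinates. As in \cite{ghav,li}, a random projection is a matrix $H\in\R^{d\times D}$ with independent $\mathcal N(0,1/d)$ entries.

\subsection{Least-Squares Monte Carlo with Traces}

The algorithm LSMC($\lambda$) sets $R_T=g_T$ on every path. For $t=T-1,\dots,0$, it lets $\hat Q_t$ be the least-squares regression of $R_{t+1}$ on $\phi_t$, and sets
\begin{equation}\label{eq:lsmc}
R_t=\begin{cases}g_t&\text{if }g_t\ge\hat Q_t,\\ (1-\lambda)\hat Q_t+\lambda R_{t+1}&\text{otherwise.}\end{cases}
\end{equation}
Its rule stops when $g_t\ge\hat Q_t$. The target $R_t$ is the $\lambda$-return of Watkins \cite{watkins}. The cases $\lambda=0$ and $\lambda=1$ are the algorithms of \cite{tvr01} and \cite{ls}.

\section{Algorithm}

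We first construct a polynomial and then turn it into a trace. Fix $\alpha\in(0,1)$ and an odd integer $k\ge4/\alpha$. From now on, $K$ denotes a positive constant that depends only on $k$ and may change from line to line.

\subsection{The Trace Polynomial}

A temporal difference method makes its errors nearly orthogonal to a family of test processes $z_t$. We need a test process with two properties. It must have the sign of the current prediction error, because then the maximum in the Bellman equation can only help. It must also barely react to small fluctuations, because each change in $z_t$ is paid for with one unit of approximation error. TD(0) has the first property and long linear traces have the second. We obtain both from the polynomial
\[
\beta(s)=\int_0^s(1-v^2)^{k-1}dv\Big/\int_0^1(1-v^2)^{k-1}dv .
\]
It is odd and increasing, has degree $2k-1$, and $\beta-1$ vanishes to order $k$ at $s=1$. The next two lemmas are proved in Appendix B.

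\begin{lemma}\label{lem:beta}
There is an odd integer $N\ge2k$, depending only on $k$, such that for all $a,s>0$ the number $\beta(s)$ lies between $1$ and $\sqrt{\beta(as^N)/\beta(a)}$.
\end{lemma}

Put $n_j=N^{k+1-j}$, $q=n_0$ and $p=q+1$, and define
\begin{equation}\label{eq:P}
P(a_0,\dots,a_k)=a_0^{q}\prod_{j=1}^k\beta\big((a_j/a_{j-1})^{n_j}\big).
\end{equation}

\begin{lemma}\label{lem:P}
$P$ is a homogeneous polynomial of degree $q$. It is even in each of $a_0,\dots,a_{k-1}$, odd in $a_k$, divisible by $a_k^k$, and nonnegative when all $a_j\ge0$.
\end{lemma}

Let $\ell=\max\{2,\lceil T^{1/k}\rceil\}$, so that $T\le\ell^k\le2^kT$. For $0\le s\le t<T$ and $0\le j\le k$, define
\[
t(s,j)=s+\ell^{k-j}\lfloor(t-s)/\ell^{k-j}\rfloor .
\]
These are the first dates of nested blocks that contain $t$. In particular $t(s,0)=s$ and $t(s,k)=t$.

\subsection{TTD-RP Algorithm}

For vectors $v_0,\dots,v_k$, let $P[v_0,\dots,v_k]$ be the tensor obtained from $P$ by replacing each monomial $a_0^{i_0}\cdots a_k^{i_k}$ with $v_0^{\otimes i_0}\otimes\cdots\otimes v_k^{\otimes i_k}$. Along a path, the algorithm predicts $Q_t$ by a number $y_t\in[0,1]$, with $y_T=0$. Its trace and temporal difference error are
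\begin{equation}\label{eq:trace}
Z_t=\sum_{s=0}^tP[v_{t(s,0)},\dots,v_{t(s,k)}],\qquad \delta_t=G_{t+1}(X_{t+1},y_{t+1})-y_t,
\end{equation}
where $v_t=(H\phi_t,y_t)\in\R^{d+1}$.

A weight tensor $W$ determines the predictions in forward order. Given the past and $X_t$, the number $\pi(y_t)=\langle W,Z_t\rangle$ is a polynomial in $y_t$. If $\pi(0)\le0$, take $y_t=0$. Otherwise, if $\pi(1)\ge0$, take $y_t=1$. Otherwise, use bisection to find $y_t\in[0,1]$ with $|\pi(y_t)|\le1$. In all three cases, whatever happens at the next date,
\begin{equation}\label{eq:def}
\langle W,Z_t\rangle\,\delta_t\le1 .
\end{equation}

\begin{algorithm}[!htbp]
\caption{TTD-RP Algorithm}\label{alg}
Draw $H\in\R^{d\times D}$ and set $W_1\leftarrow0$\;
\For{$i=1,\dots,n$}{
On the $i$th path, compute $y_t$, $Z_t$ and $\delta_t$ using $W_i$\;
$W_{i+1}\leftarrow W_i+\sum_{t<T}\delta_tZ_t$\;}
Output the predictor given by $H$ and $W_I$, with $I$ uniform on $\{1,\dots,n\}$\;
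For a stopping problem, let $\tau_\eta=\min\{t:g_t\ge y_t-\eta\}$. Among $\eta=2^{-j}$ with $0\le j\le\lceil\log_2n\rceil$, output the rule $\hat\tau$ with the largest average payoff on $n$ further paths\;
\end{algorithm}

Each date costs $O(dD)+KT(d+1)^q\log(2nT)$ arithmetic operations in expectation. The projection is what keeps the size of the tensors independent of $D$.

\section{Theoretical Analysis}

We bound the estimation and approximation errors of TTD-RP and combine them. We then turn to ordinary traces, and finally to the choice of norm. For a real process $f_t$, define the scalar test process
\begin{equation}\label{eq:z}
z_t=\sum_{s=0}^tP(u_{t(s,0)},\dots,u_{t(s,k)}),\qquad u_t=f_t-y_t .
\end{equation}

\subsection{Estimation Error Bound}

The first result says that the temporal difference errors are nearly orthogonal to the test process of any parameter $\theta$, although the algorithm does not know $\theta$. Its proof is in Appendix C.

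\begin{theorem}\label{thm:est}
Let Assumption~\ref{as:G} hold, fix $\theta\in\R^D$, and let $f_t=\langle H\phi_t,H\theta\rangle$. When the output predictor is run on a new path,
\[
\E\sum_{t<T}z_t\delta_t\le K(1+\|\theta\|)^q\sqrt{T^5/n}.
\]
The expectation is over the projection, the data, the index $I$ and the new path.
\end{theorem}

\subsection{Approximation Error Bound}

The central step is that this one test controls the prediction error at all dates. Its proof is in Appendix D.

\begin{theorem}\label{thm:app}
Let Assumption~\ref{as:G} hold. Let $y_t\in[0,1]$ and $f_t\in L^p$ be functions of $X_0,\dots,X_t$ and of randomness independent of the path, with $y_T=0$. Then
\[
\frac1K\,\E\max_{t<T}|y_t-Q_t|^p\le\E\sum_{t<T}z_t\delta_t+K\,T^{3p/(k+1)}\,\E\max_{t<T}|f_t-Q_t|^p .
\]
\end{theorem}

\subsection{Total Error Bound}

Combining the two bounds gives our main result, proved in Appendix E.

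\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1)$ there are constants $p$ and $K$ with the following property. Let Assumption~\ref{as:G} hold, and for any $\theta\in\R^D$ put
\[
\mathcal E=T^\alpha\Big(\eps_p(\theta)+\frac{\|\theta\|}{\sqrt d}\Big)+(1+\|\theta\|)\Big(\frac{T^7}{n}\Big)^{1/(2p)} .
\]
Then the predictions of TTD-RP on a new path satisfy $\big\|\max_{t<T}|y_t-Q_t|\big\|_p\le K\mathcal E$. For a stopping problem, also $\E\,\loss(\hat\tau)\le K\mathcal E$.

In particular, for all $m\ge1$ and $\eta\in(0,1)$, the algorithm achieves
\[
\E\,\loss(\hat\tau)\le K\,T^\alpha\min_{\|\theta\|\le m}\eps_p(\theta)+\eta
\]
with $\mathrm{poly}(T,m,1/\eta)$ paths and $D\cdot\mathrm{poly}(T,m,1/\eta)$ operations in expectation.
\end{theorem}

The three terms of $\mathcal E$ correspond to those in the bound of \cite{li} for evaluation: feature error, projection error and estimation error. No eigenvalue of a Gram matrix appears.

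\noindent\emph{Remark 1}: For a discounted problem with a stationary chain, use the payoffs $\gamma^tg$ and features $\gamma^t\phi$, and truncate at $T=\lceil\log(1/\eta)/(1-\gamma)\rceil$. Truncation changes the values by at most $\eta$. The factor is then $O\big((1-\gamma)^{-\alpha}\big)$ up to a logarithm.

\noindent\emph{Remark 2}: If $\theta$ has uniform error $\eps$, the rule that stops when $g_t\ge\phi_t^\top\theta-\eps$ loses at most $2\eps$, by Fact~\ref{f:loss}. An exhaustive search over rules therefore has a constant factor. Theorem~\ref{thm:main} comes within $O(T^\alpha)$ of this in polynomial time.

\subsection{Ordinary Traces}

It is known that a state-dependent $\lambda$ can make on-policy TD unstable \cite{smw}. Equation~\eqref{eq:lsmc} cuts the trace wherever the rule stops, and so creates such a dependence. The following two theorems, proved in Appendix F, measure its effect.

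\begin{theorem}\label{thm:rate}
Run LSMC($\lambda$) with exact $L^2$ projections on a stopping problem with square-integrable payoffs and $V_T=g_T$. Let $\epsilon_t$ be the $L^2$ distance from $Q_t$ to the span of the features, and let $\rho=(1-\lambda^2/4)^{-1/2}$. Then
\[
\big\|\E[R_0\mid X_0]-V_0\big\|_2\le\sum_{t<T}\rho^t\epsilon_t .
\]
For every $\lambda\in(0,1]$ and $T\ge2$, there is a problem in which only $\epsilon_{T-1}$ is nonzero and the left side equals $\frac\lambda2\rho^{T-1}\epsilon_{T-1}$.
\end{theorem}

For Longstaff--Schwartz the exact rate is thus $2/\sqrt3$ per date. Sampling noise alone can start an exponential growth of the error, even with a simple and well-conditioned basis.

\begin{theorem}\label{thm:ls}
For every $\lambda\in(0,1]$ and $T\ge2$, there is a stopping problem with payoffs in $[0,1]$, three states in $[0,9/8]$ at each date $t<T$, and $Q_t\equiv1/2$ for $t<T$, with the following property. If LSMC($\lambda$) uses the basis $\{1,x\}$ and $n$ paths, where
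\[
20000/\lambda^2\le n\le\tfrac34(1+\lambda^2/64)^{T-1},
\]
then its rule loses at least $1/12$ with probability at least $1/5$.
\end{theorem}

All payoffs before date $T$ are positive in this example, so regressing only on paths that are in the money changes nothing. The payoffs are designed for the purpose, and the theorem makes no claim about standard option contracts.

\noindent\emph{Remark 3}: Small $\lambda$ cannot beat $\sqrt T$, even for uniform error. Let $T\ge2$, let the $X_t$ be independent fair signs, and let $g_T=1$ and $g_t=0$ for $t<T$. The single basis function $1+X_t/\sqrt T$ is uniformly within $1/\sqrt T$ of $Q_t\equiv1$. With exact projections, $\E R_t=(1-\frac{1-\lambda}{T+1})\E R_{t+1}$. For $\lambda\le1/2$ this gives $\E V_0-\E R_0\ge1/4$. Together with Theorem~\ref{thm:ls}, this rules out every choice of $\lambda$.

\subsection{Mean-Square Approximation Error}

The exponent $p$ in Theorem~\ref{thm:main} has to grow as $\alpha\to0$. For the classical choice $p=2$, the optimal factor is reached by a simple algorithm with cost $O(D)$ per date.

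It keeps parameters $w\in\R^D$ and $\eta\ge0$, both initially zero. The associated rule draws $\xi$ uniformly from $(0,1)$ and stops when $g_t\ge\phi_t^\top w-\xi\eta$, or at date $T$. On a training path, let $S_t$ be the probability over $\xi$ that this rule continues past date $t$. Let $y_t$ be $\phi_t^\top w-\eta S_t$ clipped to $[0,1]$, with $y_T=0$, and let $\delta_t$ be as in \eqref{eq:trace}. After each of the $n$ paths, update
\begin{equation}\label{eq:td}
w\leftarrow w+\frac1{T\sqrt n}\sum_{t<T}\delta_t\phi_t,\qquad
\eta\leftarrow\Big(\eta-\frac1{T\sqrt n}\sum_{t<T}\delta_tS_t\Big)_+ .
\end{equation}
The output is the rule used on a uniformly chosen path. This is TD(0) with the survival probability as one extra feature. The next theorem is proved in Appendix G.

\begin{theorem}\label{thm:l2}
\begin{enumerate}[(a)]
\item For every $\theta$, the expected loss of this algorithm is at most $5\sqrt T\,\eps_2(\theta)+3(1+\|\theta\|)(T^2/n)^{1/4}$.
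\item Let $r\ge1$ and $0<\eps\le\frac12T^{-1/r}$. For every algorithm and every sample size, there is a stopping problem with one feature and $\eps_r(1)=\eps$ on which the expected loss is at least $\frac14T^{1/r}\eps$.
\end{enumerate}
\end{theorem}

\section{Conclusion and Future Work}

In optimal stopping, ordinary eligibility traces can amplify errors exponentially. Tensor traces recover almost all of the benefit that traces bring to policy evaluation, and random projections make their size independent of the number of features.

Three questions remain. (1) Is a constant or logarithmic factor possible in polynomial time? (2) Can the degree $q$, which is at least exponential in $1/\alpha$ here, be reduced to $O(1/\alpha)$? (3) Which decision processes beyond the scalar recursion \eqref{eq:bellman} admit such a guarantee?

\section*{Appendix}
\appendix

\section{Preparations}

\begin{fact}\label{f:poly}
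There is $c_q>0$ such that every polynomial $\psi$ of degree at most $q$ and every bounded closed interval $J$ satisfy
\[
\int_J|\psi|\ge c_q|J|\max_J|\psi|,\qquad \max_J\psi-\min_J\psi\ge c_q|J|\max_J|\psi'| .
\]
\end{fact}
This is the equivalence of norms in finite dimension, after rescaling $J$ to $[0,1]$.

\begin{fact}\label{f:rp}
For $r\ge2$ there is $C_r$ such that all $u,v\in\R^D$ satisfy $\E\|Hu\|^r\le C_r\|u\|^r$ and $\|\langle Hu,Hv\rangle-\langle u,v\rangle\|_r\le C_r\|u\|\|v\|/\sqrt d$.
\end{fact}
Both $\|Hu\|^2$ and $\langle Hu,Hv\rangle$ are averages of $d$ independent products of two Gaussian variables. The bounds follow from the inequalities of Jensen and of Marcinkiewicz and Zygmund.

\begin{fact}\label{f:loss}
Let $y_t$ be adapted, $M=\max_{t<T}|y_t-Q_t|$ and $\eta\ge0$. The rule $\tau$ that stops when $g_t\ge y_t-\eta$, or at date $T$, satisfies $\loss(\tau)\le\eta+\E M+T\,\E(M-\eta)_+$.
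\end{fact}
Indeed, optional stopping gives $\loss(\tau)=\E[V_\tau-g_\tau+\sum_{t<\tau}(g_t-Q_t)_+]$. Here $V_\tau-g_\tau\le M+\eta$, and $g_t-Q_t\le M-\eta$ for $t<\tau$.

\begin{fact}[\cite{zinkevich}]\label{f:ogd}
Let $\omega_1=0$ belong to a closed convex set, and let $\omega_{i+1}$ be the projection of $\omega_i+\sigma F_i$ onto that set, with $\sigma>0$. Every $\omega$ in the set satisfies $\sum_i\langle F_i,\omega-\omega_i\rangle\le\|\omega\|^2/(2\sigma)+\frac\sigma2\sum_i\|F_i\|^2$.
\end{fact}

\section{Proofs of Lemmas~\ref{lem:beta} and~\ref{lem:P}}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
Let $A(u)=\log\beta(e^u)$, so that $A(0)=0$ and $A'(u)=s\beta'(s)/\beta(s)$ at $s=e^u$. This derivative tends to $1$ at $-\infty$ and to $2k-1$ at $+\infty$. It is positive except for a zero of order $k-1$ at $u=0$. Hence there are $c_1,c_2>0$ with
\[
c_1\min(|u|,1)^{k-1}\le A'(u)\le c_2\min(|u|,1)^{k-1}.
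\]
The function $F(u)=\int_0^u\min(v,1)^{k-1}dv$ is convex on $[0,\infty)$, with $F(0)=0$, and $|A(u)|\le c_2F(|u|)$. At least half of any interval lies on one side of $0$. So for odd $N\ge\max\{2k,4c_2/c_1\}$ and all $u,v$,
\[
|A(v+Nu)-A(v)|\ge c_1F(N|u|/2)\ge\tfrac12c_1NF(|u|)\ge2|A(u)| .
\]
Both $A(v+Nu)-A(v)$ and $A(u)$ have the sign of $u$. Take $u=\log s$ and $v=\log a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:P}]
The $j$th factor of \eqref{eq:P} is a combination of the powers $(a_j/a_{j-1})^{n_ji_j}$ with $i_j$ odd and $1\le i_j\le2k-1$. Put $i_0=1$. In a term of the expanded product, the exponent of $a_j$ for $j<k$ is $n_{j+1}(Ni_j-i_{j+1})$, which is positive and even. The exponent of $a_k$ is $Ni_k$, which is odd and at least $k$. The exponents sum to $q$. Nonnegativity follows from \eqref{eq:P} and continuity.
\end{proof}

\section{Proof of Theorem~\ref{thm:est}}

Let $\vartheta=(H\theta,-1)$. Then $\langle v_t,\vartheta\rangle=u_t$, and so $\langle Z_t,\vartheta^{\otimes q}\rangle=z_t$. Let $F_i=\sum_t\delta_tZ_t$ be the $i$th update. By \eqref{eq:def},
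\[
\|W_{i+1}\|^2\le\|W_i\|^2+2T+\|F_i\|^2 .
\]
We have $\|F_i\|\le KT^2\max_t\|v_t\|^q$, and $\E\max_t\|v_t\|^{2q}\le KT$ by Fact~\ref{f:rp}. Therefore $\E\|W_{n+1}\|^2\le KnT^5$.

The $i$th path is independent of $(H,W_i)$, so it can play the role of the new path when $I=i$. By the Cauchy--Schwarz inequality and Fact~\ref{f:rp},
\[
\E\sum_tz_t\delta_t=\frac1n\sum_{i=1}^n\E\langle F_i,\vartheta^{\otimes q}\rangle=\frac1n\E\langle W_{n+1},\vartheta^{\otimes q}\rangle\le K(1+\|\theta\|)^q\sqrt{T^5/n}.
\]
This proves the theorem.\hfill$\square$

\section{Proof of Theorem~\ref{thm:app}}

We first prove a deterministic inequality. It shows that the test process pays for its own total variation, up to a term of order $\eps^{k+1}$.

\begin{lemma}\label{l:path}
Let $L=\ell^k$ and $\eps\ge0$, and let $b_0,\dots,b_L\in[0,B]$ with $b_L=0$. For $t<L$ put $t_j=\ell^{k-j}\lfloor t/\ell^{k-j}\rfloor$ and $\zeta_t=P(b_{t_0},\dots,b_{t_k})$, and put $\zeta_L=0$. Then
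\[
\sum_{t<L}\Big[\zeta_t(b_{t+1}-b_t)+\eps|\zeta_{t+1}-\zeta_t|\Big]\le-\frac{b_0^p}p+KL^2\eps^{k+1}B^{q-k}.
\]
\end{lemma}

\begin{proof}
By continuity we may assume that $b_t>0$ for $t<L$.

\noindent\emph{\textbf{Step 1:} Assign a function to each block.}

For $1\le j\le k+1$, divide $\{0,\dots,L-1\}$ into consecutive blocks of length $\ell^{k+1-j}$, said to have level $j$. A block of level $j\le k$ has $\ell$ children of level $j+1$. The dates $t_0,\dots,t_{j-1}$ are constant on a block of level $j$, and $t_{j-1}$ is its first date. Give this block the polynomial
\[
\psi(y)=P(b_{t_0},\dots,b_{t_{j-1}},y,\dots,y).
\]
For $j\le k$, this is a positive multiple of $\beta((y/b_{t_{j-1}})^{n_j})$, and so is increasing. For $j=k+1$, it is the constant $\zeta_t$. Define the excess of the block $\{r,\dots,r'-1\}$ by
\[
\Gamma=\sum_{t=r}^{r'-1}\zeta_t(b_{t+1}-b_t)+\eps\sum_{t=r}^{r'-2}|\zeta_{t+1}-\zeta_t|+\eps|\psi(b_{r'})-\zeta_{r'-1}|-\int_{b_r}^{b_{r'}}\psi .
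\]
Blocks of level $k+1$ have zero excess.

Fix a block of level $j\le k$, with function $\psi$. Let $c_0,\dots,c_\ell$ be the values of $b$ at the first dates of its children and at $r'$. Let $\chi_i$ and $\Gamma_i$ be the function and the excess of child $i$, for $0\le i<\ell$. At the first date of child $i$ we have $\zeta_t=\psi(c_i)=\chi_i(c_i)$. The triangle inequality gives $\Gamma\le\sum_i\Gamma_i+\Xi$, where
\[
\Xi=\sum_{i<\ell}\Big[\eps|\psi(c_{i+1})-\chi_i(c_{i+1})|-\int_{c_i}^{c_{i+1}}(\psi-\chi_i)\Big].
\]

\noindent\emph{\textbf{Step 2:} Compare a block with its children.}

Let $U(y)=\psi(y)/\psi(c_i)$. We claim that
\begin{equation}\label{eq:between}
\chi_i(y)/\psi(c_i)\ \text{ lies between $1$ and $\sqrt{U(y)}$, for all } y\ge0 .
\end{equation}
If $j=k$, the ratio equals $1$. If $j<k$, it equals $\beta(s)$ with $s=(y/c_i)^{n_{j+1}}$, while $U(y)=\beta(as^N)/\beta(a)$ with $a=(c_i/c_0)^{n_j}$. The claim then follows from Lemma~\ref{lem:beta}, and by continuity at $y=0$.

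Write $d_i=|c_{i+1}-c_i|$ and $w_i=|\psi(c_{i+1})-\psi(c_i)|$. By \eqref{eq:between}, $|\psi(c_{i+1})-\chi_i(c_{i+1})|\le w_i$. Also, $\psi(y)-\chi_i(y)$ has the sign of $y-c_i$, and its absolute value is at least $\psi(c_i)|U-\sqrt U|$.

This absolute value is at least $w_i/4$ somewhere between $c_i$ and $c_{i+1}$. If $U(c_{i+1})\ge1/4$, use the point $c_{i+1}$, where $|U-\sqrt U|\ge|U-1|/3$. Otherwise, use the point where $U=1/4$, together with $w_i\le\psi(c_i)$. Fact~\ref{f:poly} now gives $\int_{c_i}^{c_{i+1}}(\psi-\chi_i)\ge c_qd_iw_i/4$. Hence
\begin{equation}\label{eq:Xi}
\Xi\le\sum_{i<\ell}w_i(\eps-c_qd_i/4).
\end{equation}

\noindent\emph{\textbf{Step 3:} Bound $\Xi$.}

Let $J=[\min_ic_i,\max_ic_i]$. Call an index $i$ short if $d_i<8\eps/c_q$, and long otherwise.

Suppose that $|J|>16\ell\eps/c_q^2$. The oscillation of $\psi$ on $J$ is at most $\sum_iw_i$. By Fact~\ref{f:poly},
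\[
\sum_{i\text{ short}}w_i\le\ell\cdot\frac{8\eps}{c_q}\cdot\frac{\sum_iw_i}{c_q|J|}\le\frac12\sum_iw_i .
\]
So \eqref{eq:Xi} gives $\Xi\le\eps\sum_{\text{short}}w_i-\eps\sum_{\text{long}}w_i\le0$.

Suppose instead that $|J|\le16\ell\eps/c_q^2$. Since $\beta-1$ vanishes to order $k$ at $1$, the polynomial
\[
P(a_0,\dots,a_{j-1},y,\dots,y)-P(a_0,\dots,a_{j-1},a_{j-1},\dots,a_{j-1})
\]
is $(y-a_{j-1})^k$ times a homogeneous polynomial of degree $q-k$. Thus $w_i\le K(\ell\eps)^kB^{q-k}$. In both cases,
\[
\Xi\le K\ell L\,\eps^{k+1}B^{q-k}.
\]

\noindent\emph{\textbf{Step 4:} Sum over the blocks.}

There are at most $2L/\ell$ blocks of levels $1,\dots,k$. The single block of level $1$ therefore has excess at most $KL^2\eps^{k+1}B^{q-k}$. Its function is $\psi(y)=b_0^q\beta((y/b_0)^{n_1})$, and $\psi(b_L)=0=\zeta_L$. By concavity, $\beta(s)\ge s$ on $[0,1]$, so $\psi(y)\ge y^q$ on $[0,b_0]$. Hence $\int_{b_0}^{0}\psi\le-b_0^p/p$, and the lemma follows.
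\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:app}]
Fix a path. For $t<T$ put $e_t=Q_t-y_t$, $h_t=|e_t|$ and $b_t=|u_t|$. Set all three to zero for $t\ge T$. Let
\[
\eps=\max_{t<T}|f_t-Q_t|,\qquad B=\max_tb_t,\qquad \Delta_t=V_t-G_t(X_t,y_t).
\]
Then $|h_t-b_t|\le\eps$, and $|\Delta_t|\le h_t$ by Assumption~\ref{as:G}.

Fix $s<T$. Let $z_t^s$ be the term of \eqref{eq:z} with index $s$, and let $\zeta_t=|z_t^s|$, extended by zero for $t\ge T$. By Lemma~\ref{lem:P},
\[
z_t^s=\mathrm{sign}(u_t)\,\zeta_t,\qquad \zeta_t=P(b_{t(s,0)},\dots,b_{t(s,k)})\le KB^{q-k}b_t^k .
\]
If $u_te_t\ge0$, then $z_t^se_t=\zeta_th_t$. Otherwise $b_t$ and $h_t$ are both at most $\eps$. In either case,
\[
z_t^s(\Delta_{t+1}-e_t)\le\zeta_t(h_{t+1}-h_t)+K\eps^{k+1}B^{q-k}.
\]
Summation by parts gives
\[
\sum_{t\ge s}\zeta_t(h_{t+1}-h_t)\le\eps\zeta_s+\sum_{t\ge s}\Big[\zeta_t(b_{t+1}-b_t)+\eps|\zeta_{t+1}-\zeta_t|\Big],
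\]
and $\zeta_s=b_s^q$. Apply Lemma~\ref{l:path} to $b_s,\dots,b_{s+L}$, recall that $T\le L\le2^kT$, and sum over $s$. This yields
\begin{align*}
\sum_{t<T}z_t(\Delta_{t+1}-e_t)&\le\sum_{s<T}\Big(\eps b_s^q-\frac{b_s^p}p\Big)+KT^3\eps^{k+1}B^{q-k}\\
&\le-\frac{B^p}{4p}+KT^{3p/(k+1)}\eps^p .
\end{align*}
The last step uses Young's inequality twice, with $(k+1)+(q-k)=p$.

Finally, $\Delta_{t+1}-e_t=(V_{t+1}-Q_t)-\delta_t$. Since $z_t$ is known at date $t$, we have $\E[z_t(V_{t+1}-Q_t)]=0$. Take expectations and use $\max_th_t\le B+\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Let $f_t=\langle H\phi_t,H\theta\rangle$ and $M=\max_{t<T}|y_t-Q_t|$. By Fact~\ref{f:rp},
\[
\E\max_{t<T}|f_t-Q_t|^p\le KT\big(\eps_p(\theta)+\|\theta\|/\sqrt d\big)^p .
\]
Since $p\ge2(k+1)$, we have $3/(k+1)+2/p\le\alpha$. Theorems~\ref{thm:est} and~\ref{thm:app} therefore give $T^{1/p}\|M\|_p\le K_0\mathcal E$ for a constant $K_0\ge1$. This proves the first claim.

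For the second, we may assume that $K_0\mathcal E\le1$. Since $\mathcal E\ge1/n$, the grid of thresholds contains a number $\eta_0\in[K_0\mathcal E,2K_0\mathcal E]$. By Fact~\ref{f:loss} and $(M-\eta_0)_+\le M^p/\eta_0^{p-1}$,
\[
\E\,\loss(\tau_{\eta_0})\le\eta_0+\|M\|_p+T\|M\|_p^p/\eta_0^{p-1}\le3\eta_0 .
\]
By Hoeffding's inequality, selecting among the $O(\log(2n))$ thresholds adds at most $K\sqrt{\log(2n)/n}\le K\mathcal E$ in expectation.

For the last claim, take $d=\lceil K(T^\alpha m/\eta)^2\rceil$ and $n=\lceil KT^7(m/\eta)^{2p}\rceil$.\hfill$\square$

\section{Proofs of Theorems~\ref{thm:rate} and~\ref{thm:ls}}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{\textbf{Step 1:} The upper bound.}

Let $U_t=\E[R_t\mid X_t]$, and let $\Pi$ be the projection at date $t$. Write $\E[U_{t+1}-V_{t+1}\mid X_t]=e+r$, where $e$ is its projection. Then $\E[er]=0$. With $a=\Pi Q_t-Q_t$, we have $\hat Q_t-Q_t=e+a$. Equation~\eqref{eq:lsmc} gives
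\[
U_t-V_t=\sigma(e+a)+\lambda\iota(r-a)
\]
for some random $\sigma\in[0,1]$, where $\iota$ is the indicator of continuing. Hence
\[
|U_t-V_t|\le\max\{|e|,|r|,|e+\lambda r|\}+|a| .
\]
The quadratic form $\Phi=e^2+\lambda er+r^2$ satisfies
\begin{equation}\label{eq:form}
\begin{aligned}
\Phi&=\rho^{-2}e^2+(r+\tfrac\lambda2e)^2=\rho^{-2}r^2+(e+\tfrac\lambda2r)^2\\
&=\rho^{-2}(e+\lambda r)^2+\big(r-\tfrac\lambda2(e+\lambda r)\big)^2 .
\end{aligned}
\end{equation}
Moreover, $\E\Phi=\|e+r\|_2^2$. Thus $\|U_t-V_t\|_2\le\rho\|U_{t+1}-V_{t+1}\|_2+\epsilon_t$, and the bound follows by induction.

\noindent\emph{\textbf{Step 2:} The example.}

Put $u(1)=2/(2-\lambda)>1$ and $u(0)=(2-\lambda^2)/(2+\lambda-\lambda^2)\in(0,1)$. Let $\sigma_0,\dots,\sigma_{T-2}$ be independent bits, with bias chosen so that $\E[u(\sigma_t)(1-u(\sigma_t))]=0$. Let $X_t=(\sigma_t,\dots,\sigma_{T-2})$ for $t\le T-2$, and let $X_{T-1}=X_T$ be an independent fair sign.

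Fix $\epsilon>0$. Take $g_T=\epsilon X_T$ and $g_{T-1}=\min(\epsilon X_{T-1},0)$, with the constant feature at date $T-1$. Then $\epsilon_{T-1}=\epsilon$, $Q_{T-2}=0$ and $\E U_{T-1}=-\lambda\epsilon/2$.

For $t=T-2,\dots,0$, let $\Lambda_t=-\E[U_{t+1}\mid X_t]$. By induction it is positive and does not depend on $\sigma_t$. Use the single feature $u(\sigma_t)\Lambda_t$, rescaled if necessary, and the payoff $g_t=-u(1)\Lambda_t$. Then $V_t=Q_t=0$, so $\epsilon_t=0$, and $\hat Q_t=-u(\sigma_t)\Lambda_t$.

If $\sigma_t=1$, the rule stops, $U_t=e$, and $r+\frac\lambda2e=0$. If $\sigma_t=0$, it continues, $U_t=e+\lambda r$, and $r=\frac\lambda2(e+\lambda r)$. By \eqref{eq:form}, $U_t^2=\rho^2\Phi$ in both cases. Hence $\|U_t\|_2=\rho\|\Lambda_t\|_2$. Since $\Lambda_{t-1}=-U_t$, we obtain $\|U_0\|_2=\rho^{T-1}\lambda\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
\emph{\textbf{Step 1:} The problem.}

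Put $h=\lambda/8$, $\kappa=1+h^2$ and $a_t=\kappa^{-t}/4$. The states are $x_0=0$, $x_1=1$ and $x_2=1+h$, and the initial state is uniform. State $x_0$ is absorbing, while $x_1$ and $x_2$ are exchanged at every step.

For $t<T$, the payoffs are $1/2$ at $x_0$ and $1/2-a_t$ at $x_2$. The payoff at $x_1$ is $1/8$ for $t\le T-2$, and $1/2-a_{T-1}$ for $t=T-1$. At date $T$ the state also contains a fair bit. The payoff equals that bit at $x_2$, and equals $1/2$ elsewhere. Clearly $Q_t\equiv1/2$ for $t<T$.

\noindent\emph{\textbf{Step 2:} The regression.}

Let $\hat p_i$ be the fraction of paths in $x_i$ at date $t$. Consider the event that $|3\hat p_i-1|\le h/4$ for all $i$, and that fewer than half of the terminal bits at $x_2$ equal one. This event does not depend on $t$. By Hoeffding's inequality its probability is at least $\frac14(1-6e^{-nh^2/72})\ge1/5$. We work on this event.

Let $m_i$ be the average of $1/2-R_{t+1}$ over the paths in $x_i$ at date $t$, and let $\hat m_i=1/2-\hat Q_t(x_i)$. The vector $\nu=(-h,1+h,-1)$ is orthogonal to both basis functions. Weighted least squares therefore gives
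\begin{equation}\label{eq:reg}
\hat m_i=m_i-\frac{\omega_i}{\nu_i}\langle\nu,m\rangle,\qquad \omega_i=\frac{\nu_i^2/\hat p_i}{\sum_j\nu_j^2/\hat p_j}.
\end{equation}
Here $\omega_2\ge(1-h/2)/(2+2h+2h^2)\ge1/2-h$, and so $\omega_1\le1-\omega_2\le1/2+h$. The rule stops at $x_i$ exactly when $\hat m_i\ge1/2-g_t(x_i)$.

\noindent\emph{\textbf{Step 3:} Backward induction.}

At date $T-1$ we have $m=(0,m_1,0)$ with $m_1\ge1/(2n)$. By \eqref{eq:reg}, $\hat m_0\ge0$ and $\hat m_1,\hat m_2\ge3/(16n)\ge a_{T-1}$. So the rule stops in all three states.

Let $\bar u=2h-8h^2$, so that $\bar u\ge h$ and $(1/2+h)\bar u\le h-2h^2$. We claim that at each date $t\le T-2$,
\[
m=a_{t+1}\big(0,\ 1,\ (1+h)(1-u)\big)\quad\text{for some }u\in[0,\bar u].
\]
This holds at date $T-2$ with $u=h/(1+h)$. If it holds at date $t$, then \eqref{eq:reg} gives $\hat m_0\ge0$, $\hat m_1=a_{t+1}(1-\omega_1u)\le1/4$, and
\[
\hat m_2=a_{t+1}(1+h)\big(1-(1-\omega_2)u\big)\ge a_{t+1}(1+h)(1-h+2h^2)\ge a_t .
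\]
The rule therefore stops at $x_0$ and $x_2$, and continues at $x_1$. At date $t-1$ we get $m_0=0$, $m_1=a_t$ and $m_2=a_{t+1}(1-(1-\lambda)\omega_1u)$. The new value $u'$ is nonnegative. It is at most $\bar u$ because
\[
\kappa(1+h)(1-u')=1-(1-\lambda)\omega_1u\ge1-h+8h^2\ge\kappa(1+h)(1-\bar u).
\]
This proves the claim.

In particular, the rule stops at $x_2$ at date $0$, where it loses $a_0=1/4$. That state has probability $1/3$.
\end{proof}

\section{Proof of Theorem~\ref{thm:l2}}

\begin{proof}[Proof of (a)]
Let $f_t=\phi_t^\top\theta$, and define $u_t,e_t,b_t,h_t,\Delta_t$ as in Appendix D. Put $\epsilon_t=|f_t-Q_t|$. Then $u_t(\Delta_{t+1}-e_t)\le b_t(h_{t+1}-h_t)+2\epsilon_t^2$. Summation by parts gives
\[
\sum_tb_t(h_{t+1}-h_t)\le-\frac{b_0^2}2-\frac12\sum_t(b_{t+1}-b_t)^2+b_0\epsilon_0+\sum_{0<t<T}|b_t-b_{t-1}|\epsilon_t ,
\]
which is at most $-b_0^2/4+\sum_t\epsilon_t^2$. Taking expectations,
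\begin{equation}\label{eq:l2}
\tfrac14\E b_0^2\le3T\eps_2(\theta)^2+\E\sum_tu_t\delta_t .
\end{equation}

Define $\bar\eta>0$ by $\bar\eta^2=3T\eps_2(\theta)^2+(\|\theta\|^2+3)T/(2\sqrt n)$. We may assume $\bar\eta\le1$, since otherwise the claimed bound exceeds $1$. Clipping ensures that $(\phi_t^\top w-\eta S_t-y_t)\delta_t\le0$. Fact~\ref{f:ogd}, applied to \eqref{eq:td} with the comparison point $(\theta,\bar\eta)$, thus gives for a uniformly chosen training path
\[
\E\sum_t(u_t-\bar\eta S_t)\delta_t\le(\|\theta\|^2+3)T/(2\sqrt n).
\]
With \eqref{eq:l2}, this shows that $-\E\sum_tS_t\delta_t\le\bar\eta-\E b_0^2/(4\bar\eta)$.

Put $S_{-1}=1$, $S_T=0$ and $Y_t=\max(g_t,y_t)$. For $t<T$ and $\eta>0$, we have $S_t=\min\{S_{t-1},(\phi_t^\top w-g_t)_+/\eta\}$. So $S_t>0$ implies $Y_t=y_t$, and $S_t<S_{t-1}$ implies $Y_t=g_t$. Both implications also hold when $\eta=0$. The payoff of the rule, averaged over $\xi$, is therefore
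\[
\sum_{t\le T}(S_{t-1}-S_t)Y_t=Y_0+\sum_{t<T}S_t\delta_t .
\]
The expected loss is at most $\eps_2(\theta)+\E b_0+\bar\eta-\E b_0^2/(4\bar\eta)\le\eps_2(\theta)+2\bar\eta$, which implies the claim.
\end{proof}

\begin{proof}[Proof of (b)]
Let the sample size be $n\ge1$, put $a=T^{1/r}\eps$, and draw independent fair signs $s_1,\dots,s_{4n}$. A path stays in a waiting state until a date chosen uniformly from $\{0,\dots,T-1\}$. At that date it is in a uniformly chosen state $j\in\{1,\dots,4n\}$, with payoff $1/2$. It then moves to one of two absorbing states, according to $s_j$, with terminal payoff $1/2+s_ja$. All other payoffs are zero.

If $\bar s$ is the fraction of positive signs, the continuation value of the waiting state and the optimal value are both $1/2+\bar sa$. Let the feature equal $Q_t$, except in the states $j$, where it equals $1/2$. Then $\eps_r(1)=aT^{-1/r}=\eps$. To make the feature independent of the signs, condition them on $s_{j+2n}=-s_j$ for all $j\le2n$, so that $\bar s=1/2$.

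The data reveal at most $n$ of these $2n$ independent pairs. On a pair that has not been seen, every rule has expected payoff at most $1/2$. On a pair that has been seen, the payoff averages at most $1/2+a/2$. The loss averaged over the signs is therefore at least $a/4$, and so it is at least $a/4$ for some choice of signs.
\end{proof}

\begin{thebibliography}{99}
\bibitem{belomestny} D. Belomestny. On the rates of convergence of simulation-based optimization algorithms for optimal stopping problems. \emph{Annals of Applied Probability}, 21, 2011.
\bibitem{cg} Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.
\bibitem{clp} E. Cl\'ement, D. Lamberton and P. Protter. An analysis of a least squares regression method for American option pricing. \emph{Finance and Stochastics}, 6, 2002.
\bibitem{dfm} V. Desai, V. Farias and C. Moallemi. Pathwise optimization for optimal stopping problems. \emph{Management Science}, 58, 2012.
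\bibitem{egloff} D. Egloff. Monte Carlo algorithms for optimal stopping and statistical learning. \emph{Annals of Applied Probability}, 15, 2005.
\bibitem{ghav} M. Ghavamzadeh, A. Lazaric, O. Maillard and R. Munos. LSTD with random projections. In \emph{NIPS}, 2010.
\bibitem{gy} P. Glasserman and B. Yu. Number of paths versus number of basis functions in American option pricing. \emph{Annals of Applied Probability}, 14, 2004.
\bibitem{li} H. Li, Y. Xia and W. Zhang. Finite sample analysis of LSTD with random projections and eligibility traces. arXiv:1805.10005, 2018.
\bibitem{ls} F. Longstaff and E. Schwartz. Valuing American options by simulation: a simple least-squares approach. \emph{Review of Financial Studies}, 14, 2001.
\bibitem{stentoft} L. Stentoft. Value function approximation or stopping time approximation: a comparison of two recent numerical methods for American option pricing using simulation and regression. \emph{Journal of Computational Finance}, 18, 2014.
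\bibitem{smw} R. Sutton, A. R. Mahmood and M. White. An emphatic approach to the problem of off-policy temporal-difference learning. \emph{Journal of Machine Learning Research}, 17, 2016.
\bibitem{tagorti} M. Tagorti and B. Scherrer. Rate of convergence and error bounds for LSTD($\lambda$). arXiv:1405.3229, 2014.
\bibitem{tkachuk} V. Tkachuk, G. Weisz and Cs. Szepesv\'ari. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2405.16809, 2024.
\bibitem{tvr97} J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42, 1997.
\bibitem{tvr99} J. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. \emph{IEEE Transactions on Automatic Control}, 44, 1999.
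\bibitem{tvr01} J. Tsitsiklis and B. Van Roy. Regression methods for pricing complex American-style options. \emph{IEEE Transactions on Neural Networks}, 12, 2001.
\bibitem{vanroy} B. Van Roy. On regression-based stopping times. \emph{Discrete Event Dynamic Systems}, 20, 2010.
\bibitem{vovk} V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.
\bibitem{watkins} C. Watkins. \emph{Learning from Delayed Rewards}. PhD thesis, University of Cambridge, 1989.
\bibitem{weisz} G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang and Cs. Szepesv\'ari. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. In \emph{COLT}, 2021.
\bibitem{zheng} Z. Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.
\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
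\end{thebibliography}

\end{document}
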